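# Graphon Estimation from Arbitrary Collections of Networks: Minimax Rates and Exact Consistency Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a graphon from independent networks with disjoint node sets. Sogan and Rebafka proved that their joint sorting estimator is consistent for a fixed number of dense networks, when the graphon is Lipschitz and its degree function has slope bounded below. We allow any number of networks, each with its own size and density. For the same graphons, we construct an estimator with mean integrated squared error $O(K_*^{-2})$, where $K_*$ is an explicit function of the sizes and densities. This rate is minimax up to constants for broad families of collections, and up to a factor $\log(eK_*)$ for all of them. We then determine exactly which collections permit consistent estimation, without smoothness assumptions. For graphons with increasing degrees, the criterion counts stars. For arbitrary graphons, it involves cliques and the largest average degree. In particular, no estimator is consistent when the network sizes stay bounded, which answers a question of Sogan and Rebafka.

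## 1 INTRODUCTION

Network data often come as a collection of graphs on unrelated node sets. A collection may contain a few large graphs and very many small ones, and their densities may differ. When the graphs share a graphon, one would like to know how much each contributes to its estimation, and how to combine them.

Sogan and Rebafka (2026) proposed the Joint Graph Sorting (JGS) estimator. It ranks all nodes of the collection by normalized degree, cuts the ranking into $k$ equal groups, and returns the edge frequencies between groups. Their Theorem 3.3 states that its mean integrated squared error (MISE) tends to zero as the largest network grows. That theorem gives no rate. It assumes a fixed number of dense networks, and a Lipschitz graphon whose degree function has slope bounded below. The authors leave open the treatment of sparse networks, and the existence of a consistent estimator from many networks of bounded size.

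**Main contributions.** We treat every collection of sizes and densities.

1. For dense networks, JGS can be tuned to be consistent if and only if the *mean* network size diverges (Proposition 3.1).
2. We introduce the **Joint Degree Deconvolution** (JDD) estimator and prove finite-sample upper and lower bounds on the minimax risk of every collection (Theorem 3.2). They match up to constants for a fixed number of networks, for networks of comparable degrees, and for polynomially sparse networks (Corollary 3.3).
3. We give a necessary and sufficient condition for consistent estimation of all graphons with strictly increasing degrees, and another for consistent estimation of all graphons (Theorem 3.4).

For example, take dense networks whose sizes follow a geometric profile with maximum $n_{\max}$. Then JGS is inconsistent, the largest network alone gives risk of order $n_{\max}^{-1}$, and JDD attains the optimal order $n_{\max}^{-2}$.

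**Related Works.** For one dense network, Chan and Airoldi (2014) analyze degree sorting and report the rate $(\log n)/n$. Borgs et al. (2021) prove consistency of degree sorting and of least squares without smoothness, for one network of diverging average degree. Gao et al. (2015), Klopp et al. (2017) and Klopp and Verzelen (2019) develop single-network minimax theory without monotone degrees.

Subgraph counts are used for estimation by Bickel et al. (2011) and Ramezanpour et al. (2025). Gunderson et al. (2024) recover block models with distinct degrees from star and double-star densities. Abbe et al. (2023) combine moments with polynomial approximation to learn the leading spectral part of a graphon at bounded degree. Dharmawan and Chin (2026) use moment matching to describe low-rank models that small subgraphs cannot distinguish, and Dan (2026) studies two-sample testing for unaligned collections.

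Our closest technical precedents concern binomial mixtures. Unbiased estimation of polynomials, and lower bounds by moment matching, appear in Tian et al. (2017) and Vinayak et al. (2019). Lee and Kennedy (2026) treat unequal numbers of trials through an effective sample size at each polynomial degree, and our quantity $I(K)$ is an analogue. A ratio of deconvolution kernel estimators is the method of Fan and Truong (1993). Those works have independent observations. In a network the degrees are dependent and the edges carry further information, and our bounds must account for both.

## 2 BACKGROUND

**Graphon.** A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. We observe $M$ independent networks. Network $m$ has $n_m\ge2$ nodes and a known density parameter $\rho_m\in(0,1]$. Its nodes carry independent uniform positions $U_i$, and given these its edges are independent with
$$A^{(m)}_{ij}\sim\operatorname{Bernoulli}\big(\rho_mW(U_i,U_j)\big),\qquad i<j.$$
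We call $(n_m,\rho_m)_{m\le M}$ the *design*, and write
$$N=\sum_m n_m,\qquad d_m=n_m\rho_m,\qquad d_{\max}=\max_m d_m .$$
The model of Sogan and Rebafka is the *dense* case $\rho_m\equiv1$.

**Graphon identifiability.** The data identify $W$ only up to rearrangement. For general graphons we therefore use the distance $\delta_2(W,W')=\inf_\varphi\|W^\varphi-W'\|_2$. Here $\varphi$ ranges over measure-preserving bijections and $W^\varphi(u,v)=W(\varphi(u),\varphi(v))$.

If the degree function $g(u)=\int_0^1W(u,v)\,dv$ is strictly increasing, it fixes a representative, and we use the $L^2$ norm itself. The class of Sogan and Rebafka, denoted $\mathcal W$, consists of the graphons with
$$|W(u,v)-W(u',v')|\le L(|u-u'|+|v-v'|),\qquad g(u)-g(u')\ge L_1(u-u')\quad\text{for }u\ge u'.$$
The minimax risk of a design is
$$\mathcal R=\inf_{\widehat W}\sup_{W\in\mathcal W}\mathbb E\|\widehat W-W\|_2^2 .$$
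Upper bounds hold for all $L,L_1>0$. For lower bounds and necessity statements on $\mathcal W$, we assume $L_1<\min(L,1/2)$.

## 3 JOINT DEGREE DECONVOLUTION ESTIMATOR

### 3.1 Estimation

The degree of a node is a noisy measurement of $g(U_i)$. In a small or sparse network, this noise cannot be removed node by node. JDD removes it on average over the collection.

The estimator uses an odd integer $k\ge3$ and weights $w_m\ge0$ summing to one, chosen below. In each network of positive weight, fix six disjoint node sets $V_1,V_2,V_3,V_1',V_2',V_3'$ of size $p_m=\lfloor n_m/6\rfloor$. For $i\in V_a$, let $D_i$ be its number of neighbours in $V_a'$. For a polynomial $\phi(t)=\sum_rc_rt^r$ of degree at most $4k$, put
$$\phi[i]=\sum_r c_r\frac{(D_i)_r}{(p_m)_r\,\rho_m^r},$$
where $(x)_r$ is the falling factorial. Then $\mathbb E(\phi[i]\mid U_i)=\phi(g(U_i))$.

With $T_k$ the Chebyshev polynomial, define the Jackson-type polynomial kernel
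$$\kappa(s)=c_k\Big(\frac{T_k(s/2)}{ks}\Big)^4,\qquad \int_{-1}^1\kappa=1 .$$
For $x\in[0,1]$, let $\kappa_x(t)=\kappa(x-t)$ and $\Psi_x(t)=\int_{-1}^{x-t}\kappa$.

*Step 1: degree function.* Let $\bar u$ be the projection of $u$ onto $[1/k,1-1/k]$, and set
$$\widehat F(x)=\sum_m\frac{w_m}{p_m}\sum_{i\in V_3^{(m)}}\Psi_x[i],\qquad \widehat g(u)=\operatorname{Leb}\{x\in[0,1]:\widehat F(x)<\bar u\}.$$

*Step 2: connection probabilities.* Set
$$\widehat\mu(x,y)=\sum_m\frac{w_m}{p_m^2}\sum_{i\in V_1^{(m)}}\sum_{j\in V_2^{(m)}}\frac{A^{(m)}_{ij}}{\rho_m}\,\kappa_x[i]\,\kappa_y[j].$$
Define $\widehat\pi(x,y)$ by the same formula without the factor $A^{(m)}_{ij}/\rho_m$. Let $\widehat W_1(u,v)$ be the ratio $\widehat\mu/\widehat\pi$ at $(\widehat g(u),\widehat g(v))$, or zero if the denominator vanishes.

*Step 3: stabilization.* Among the networks of positive weight, take one with the largest $d_m$, and call this value $\bar d$. Sort its sets $V_1$ and $V_2$ by the degrees $D_i$, breaking ties by label. View the sorted $V_1\times V_2$ block of $A^{(m)}/\rho_m$ as a step function on $[0,1]^2$. Average it over the grid of squares of side $1/\lceil\bar d^{1/2}\rceil$, and truncate to $[0,1]$. This gives a pilot $\widehat W_0$.

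The estimate $\widehat W^{\rm JDD}$ is the pointwise projection of $\widehat W_1$ onto $[\widehat W_0-\tau,\widehat W_0+\tau]$, with $\tau=k/\bar d$.

**Selection of $k$ and of the weights.** Define
$$\gamma_m(K)=\Big(1+\frac K{d_m}\Big)^K,\qquad I(K)=\sum_{m:\,n_m>K}\frac1{\rho_m\gamma_m(K)}. \tag{1}$$
The *resolution* $K_*$ of the design is the largest integer $K\ge1$ with $I(K)\ge1/e$, or $1$ if there is none.

Let $b_0$ be the absolute constant fixed in the proof of Lemma A.2. If $K_*<3b_0$, the estimator returns zero. Otherwise $k$ is the largest odd integer not exceeding $K_*/b_0$, and
$$w_m=\frac{\mathbf 1\{n_m>K_*\}}{I(K_*)\,\rho_m\gamma_m(K_*)} .$$
These choices do not involve $L$ or $L_1$.

**Complexity.** The polynomials $\widehat F,\widehat\mu,\widehat\pi$ depend on the data through $O(k^2)$ factorial moments. If the collection has $E$ edges, these moments are computed in $O(kE+k^2N)$ arithmetic operations. No iterative optimization is needed.

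### 3.2 Theoretical results

Limits are taken along an arbitrary sequence of designs. We first determine how far the consistency of JGS extends.

**Proposition 3.1 (Range of consistency of JGS).** *For dense designs, the number of blocks of JGS can be chosen so that its worst-case MISE over $\mathcal W$ tends to zero if and only if $N/M\to\infty$.*

Thus many small networks can make JGS fail even when large networks are present. The next result holds for every design.

**Theorem 3.2 (Minimax risk).** *There are $c,C>0$, depending only on $L$ and $L_1$, such that*
$$\frac{c}{K_*^2+\Gamma}\ \le\ \mathcal R\ \le\ \sup_{W\in\mathcal W}\mathbb E\big\|\widehat W^{\rm JDD}-W\big\|_2^2\ \le\ \frac C{K_*^2},$$
*where*
$$\Gamma=\min\Big\{d_{\max}\log(e+d_{\max}),\ \Big(\sum_md_m^2\Big)^{1/3}\Big\}\le CK_*^2\log(eK_*).$$

**Corollary 3.3 (Sharp rates).** *Fix $\varepsilon\in(0,1]$. We have $\mathcal R\asymp K_*^{-2}$, with constants depending on $L,L_1,\varepsilon$, in each of the following cases:*

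1. *$M\le\varepsilon^{-1}\max(1,d_{\max})$;*
2. *at least $\varepsilon M$ networks have $d_m\ge\varepsilon d_{\max}$;*
3. *some network with $d_m\geq\varepsilon d_{\max}$ has $\rho_m\le n_m^{-\varepsilon}$.*

We now remove the assumptions on $W$. Call a class of graphons *estimable* if some sequence of estimators has mean squared error tending to zero at each of its members. Consider the star condition and the clique condition:
$$\sum_m\binom{n_m}{r+1}\rho_m^{r}\to\infty\quad\text{for every }r\ge1, \tag{S}$$
$$d_{\max}+\sum_m\binom{n_m}{r}\rho_m^{r(r-1)/2}\to\infty\quad\text{for every }r\ge2. \tag{C}$$
Up to constants depending on $r$, these sums are the expected numbers of $r$-edge stars and of $r$-cliques when $W\equiv1$.

**Theorem 3.4 (Exact consistency thresholds).**

*(a) The following are equivalent: condition (S); $K_*\to\infty$; the class $\mathcal W$ is estimable in $L^2$; the class of all graphons with strictly increasing degree function is estimable in $L^2$.*

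*(b) The following are equivalent: condition (C); the class of Lipschitz graphons is estimable in $\delta_2$; the class of all graphons is estimable in $\delta_2$.*

For dense designs, both conditions reduce to $n_{\max}\to\infty$. Hence no number of networks of bounded size allows consistent estimation, even on $\mathcal W$.

## 4 SCALING BEHAVIOR

**A fixed number of dense networks.** This is the setting of Sogan and Rebafka. Here $K_*^2\asymp n_{\max}$, so $\mathcal R\asymp1/n_{\max}$.

**Equal sizes and densities.** Let $n_m=n$, $\rho_m=\rho$, $d=n\rho$ and $\Lambda=\log(eM/\rho)$. The condition $I(K)\ge1/e$ reads $K<n$ and $K\log(1+K/d)\le\Lambda$. Inverting it and applying Corollary 3.3 gives, for all $M,n,\rho$,
$$\mathcal R\asymp\begin{cases}\dfrac1{d\Lambda},&\Lambda\le d,\\[2ex] \min\Big\{1,\ \dfrac1{n^2}+\dfrac{\log^2(1+\Lambda/d)}{\Lambda^2}\Big\},&\Lambda>d.\end{cases}$$
For dense networks this is $1/(n\min\{n,\log(eM)\})$. As $M\to\infty$, the optimal error therefore levels off at order $n^{-2}$.

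**Geometric sizes.** Take $2^{n_{\max}-n}$ dense networks of each size $n=2,\dots,n_{\max}$. Then $N/M\le3$, so JGS is inconsistent for every choice of its number of blocks. For $n_{\max}\ge4$, the networks of size $\lceil n_{\max}/2\rceil$ give
$$I(\lfloor n_{\max}/4\rfloor)\ge2^{(n_{\max}-1)/2}e^{-n_{\max}/8}\ge1 .$$
Hence $K_*\asymp n_{\max}$, and Theorem 3.2 yields $\mathcal R\asymp n_{\max}^{-2}$.

**The role of monotone degrees.** Take $M$ networks of size $n\to\infty$ with a constant value of $d$. Condition (S) holds for every $M$. Condition (C) holds if and only if $\log M/\log n\to\infty$. Dropping monotonicity thus raises the required number of networks from one to more than any power of $n$.

## 5 CONCLUSION

The resolution $K_*$ describes what a heterogeneous collection reveals about a graphon with increasing degrees. Conditions (S) and (C) settle when consistent estimation is possible, with and without monotonicity.

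Some questions remain. The bounds of Theorem 3.2 can differ by a logarithmic factor, for instance when a few large dense networks are accompanied by very many smaller ones. We do not know the exact rate there. The density parameters are assumed known, and the estimators constructed for Theorem 3.4 are not computationally efficient. Finally, the constant $b_0$ given by the proof is very large, and we have not evaluated JDD numerically.

## A PROOFS OF THEORETICAL RESULTS

Unless stated otherwise, constants depend only on $L$ and $L_1$. We drop the index $m$ when working with one network. For $K\ge1$ and $a\ge1$,
$$1+K^2/d\le\gamma(K)\le e^{K^2/d},\qquad \gamma(aK)\ge\gamma(K)^a. \tag{2}$$
Testing $K=\lfloor\sqrt{d_{\max}}\rfloor$ in (1) when $d_{\max}\ge1$, and using the maximality of $K_*$, gives
$$d_{\max}\le4K_*^2,\qquad I(2K_*)<1/e. \tag{3}$$
This proves the bound on $\Gamma$ in Theorem 3.2. We also use the following consequence of the AM–GM inequality:
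$$|a+z|\le a+\operatorname{Re}z+\frac{|z|^2}{2a},\qquad a>0,\ z\in\mathbb C. \tag{4}$$
For lower bounds, fix $\beta$ with $L_1<\beta<\min(L,1/2)$, and let $W_\circ(u,v)=\frac12+\beta(u+v-1)$. This graphon belongs to $\mathcal W$ and is bounded away from $0$ and $1$.

### A.1 Proof of Proposition 3.1

In this proof, $k$ is the number of blocks of JGS.

*Sufficiency.* Let $t=(M/N)^{1/3}\to0$ and $S=\sum_mn_m^2\ge N^2/M$. Call a node bad if its normalized degree differs from $g(U_i)$ by more than $t$. By Chebyshev's inequality, this has probability at most $1/(n_mt^2)$. In expectation, there are thus at most $tN$ bad nodes, and at most $2N/t^2\le2tS$ ordered within-network pairs containing one.

Two good nodes whose positions differ by more than $2t/L_1$ are ranked correctly. By the Glivenko–Cantelli theorem, the rank of a good node divided by $N$ therefore equals $U_i+o_{\mathbb P}(1)$, uniformly over good nodes. For fixed $k$, all but $o_{\mathbb P}(S)$ pairs fall in the block determined by their true positions.

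Under the true positions, consider the numbers of ordered pairs and of ordered edges in a block, divided by $S$. Their means are $k^{-2}+o(1)$ and $\iint_{\rm block}W+o(1)$. Their variances are $O(\sum_mn_m^3/S^2)=o(1)$. All these estimates are uniform over $\mathcal W$. The worst-case MISE therefore has limit superior at most $4L^2/k^2$ for each fixed $k$, and it suffices to let $k$ grow slowly enough.

*Necessity.* Suppose $N/M\le T$ along a subsequence, and take $W=W_\circ$. At least $M/2$ networks have at most $2T$ nodes, and each of them is empty with probability bounded below. So the fraction $\alpha$ of isolated nodes satisfies $\mathbb E\alpha\ge c_T>0$. These nodes take the lowest ranks, and JGS vanishes on a strip of width at least $\alpha-1/k$. Its MISE is therefore at least $c(c_T-1/k)$. The MISE is also at least $c/k^2$, because JGS is a step function. The larger of these two bounds stays away from zero. ∎

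### A.2 Proof of Theorem 3.2: upper bound

The proof uses four lemmas, which control the kernel, the variances, the degree function and the pilot. We may assume $K_*\ge3b_0$, so that $k\ge K_*/(3b_0)$. We will have $b_0\ge48$, so networks of positive weight satisfy $p\ge8k$ and $p\ge n/12$.

Let $F$ be the distribution function of $g(U)$. Its density lies between $1/L$ and $1/L_1$ on $[g(0),g(1)]$, and vanishes elsewhere. The envelope $\Omega_x(u)=k(1+k|g(u)-x|)^{-4}$ therefore satisfies
$$\Omega_x\le k,\qquad\int\Omega_x\le C,\qquad\int(g-x)^2\,\Omega_x\le Ck^{-2}. \tag{5}$$

**Lemma A.1 (Kernel).** *We have $c_k\asymp k$, and with an absolute constant $C$,*
$$|\kappa^{(r)}(s)|\le (Ck)^{r+1}(1+k|s|)^{-4},\qquad r\ge0,\ |s|\le1.$$

*Proof.* For complex $y$, we have $|T_k(y)|\le\sigma^k$, where $\sigma\ge1$ solves $\sigma+1/\sigma=|1-y|+|1+y|$. Take $y=(s+\zeta)/2$ with $|\zeta|=R$. By (4), $\sigma+1/\sigma\le2+R^2$, so $\sigma\le(1+R)^2$.

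Since $k$ is odd, $P(z)=T_k(z/2)/(kz)$ is a polynomial. The preceding bound and the maximum principle give $|P|\le e^2$ on $|z|\le1/k$. Using $1+k|s|\le(1+k|s+\zeta|)(1+R)^k$, we obtain
$$|P(s+\zeta)|\le\frac{2e^2(1+R)^{2k}}{1+k|s+\zeta|}\le\frac{2e^2(1+R)^{3k}}{1+k|s|}.$$
Also $|T_k(s/2)|=|\sin(k\arcsin(s/2))|$, so $|P(s)|\ge1/\pi$ for $|s|\le1/k$. Hence $c_k\asymp k$, and the case $r=0$ follows. For $r\ge1$, apply Cauchy's estimate to $c_kP^4$ with $R=r/k$. ∎

**Lemma A.2 (Variances).** *Let $\nu=\min(1,\bar d^{\,2}/k^4)$. For all $x,y,z\in[0,1]$,*
$$\operatorname{Var}\widehat F(x)\le C\nu k^{-2},\qquad\operatorname{Var}\widehat\pi(x,y)\le C\nu,$$
$$\mathbb E\big(\widehat\mu(x,y)-z\widehat\pi(x,y)\big)^2\le Ck^{-2}+C\iint(W-z)^2\,\Omega_x\otimes\Omega_y .$$

*Proof.* Consider one network and write $\gamma=\gamma(k)$. By (2),
$$k^2/p\le12\rho\gamma. \tag{6}$$

*One node set.* We have $\phi[i]=\Phi\big((A_{i\ell}/\rho)_{\ell\in V_a'}\big)$, where $\Phi$ is the unique symmetric multi-affine polynomial in $p$ variables with diagonal $\phi$. By uniqueness, for every $t$,
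$$\Phi(y)=\sum_r\frac{\phi^{(r)}(t)}{(p)_r}\sum_{|J|=r}\prod_{\ell\in J}(y_\ell-t).$$
These products are orthogonal when the $y_\ell$ are independent with mean $t$. Put
$$v(u)=\sum_{r\ge1}\frac{\phi^{(r)}(g(u))^2}{r!\,(p)_r\,\rho^r}.$$
Given $U_i=u$, the variables $A_{i\ell}/\rho$ are independent with mean $g(u)$ and variance at most $1/\rho$. So the conditional variance of $\phi[i]$ is at most $v(u)$.

Given also the positions in $V_a'$, the mean of $\phi[i]$ is $\Phi((W(u,U_\ell))_\ell)$. Since $\operatorname{Var}W(u,U_\ell)\le1$, this mean has variance at most $\rho v(u)$. Finally, the pairs $(U_i,D_i)$, $i\in V_a$, are independent given the positions in $V_a'$. The law of total variance and Minkowski's inequality give, for bounded $h$,
$$\operatorname{Var}\Big(\frac1p\sum_{i\in V_a}h(U_i)\phi[i]\Big)\le\frac1p\int h^2\big(\phi(g)^2+v\big)+\rho\Big(\int|h|\sqrt v\Big)^2. \tag{7}$$

For $r\le4k$, we have $(p)_r\rho^r\ge(d/24)^r$. When $\phi=\kappa_x$, Lemma A.1 yields
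$$v\le C\Omega_x^2\sum_{r\le4k}\frac{(C'k^2/d)^r}{r!}\le C\Omega_x^2\sum_r\binom{bk}{r}\Big(\frac kd\Big)^r=C\gamma^b\Omega_x^2,$$
where $C'$ is absolute and $b=\lceil C'\rceil+4$. When $\phi=\Psi_x$, the same bound holds with an additional factor $k^{-2}$, and $0\le\phi(g)\le1$.

By (5)–(7), the single-network version of $\widehat F(x)$ has variance at most $C\rho\gamma^{b+1}k^{-2}$. With the Cauchy–Schwarz inequality, the same bounds show that $X=p^{-1}\sum_ih(U_i)\kappa_x[i]$ satisfies
$$\operatorname{Var}X\le C\rho\gamma^{b+1}\int h^2\Omega_x,\qquad \mathbb EX^2\le C\gamma^{b+1}\int h^2\Omega_x. \tag{8}$$

*Two node sets.* For a bounded function $h$ of two variables, let
$$\Theta=p^{-2}\sum_{i\in V_1,\,j\in V_2}h(U_i,U_j)\kappa_x[i]\kappa_y[j].$$
This is a function of the independent blocks $\mathcal B_a=(U_i,D_i)_{i\in V_a}$, $a=1,2$. The Efron–Stein inequality gives $\operatorname{Var}\Theta\le\mathbb E\operatorname{Var}(\Theta\mid\mathcal B_1)+\mathbb E\operatorname{Var}(\Theta\mid\mathcal B_2)$. Apply the first bound in (8) conditionally, and then the second to the remaining block. We get
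$$\operatorname{Var}\Theta\le C\rho\gamma^{2b+2}\iint h^2\,\Omega_x\otimes\Omega_y .$$
The choice $h=1$ gives the single-network version of $\widehat\pi$. The choice $h=W-z$ gives that of $\widehat\mu-z\widehat\pi$, up to the edge noise
$$p^{-2}\sum_{i,j}\big(A_{ij}/\rho-W(U_i,U_j)\big)\kappa_x[i]\kappa_y[j].$$
Its terms are independent and centered given $\mathcal B_1,\mathcal B_2$. Since $\mathbb E\kappa_x[i]^2\le Ck\gamma^b$, its variance is at most $Ck^2\gamma^{2b}/(p^2\rho)\le C\rho\gamma^{2b+2}k^{-2}$.

*Pooling.* Fix $b_0=\max(48,2b+4)$. By (2) and $I(K_*)\ge1/e$,
$$\sum_mw_m^2\rho_m\gamma_m(k)^{2b+2}\le e\sum_mw_m\frac{\gamma_m(k)^{2b+2}}{\gamma_m(K_*)}\le e\sum_m\frac{w_m}{\gamma_m(k)^2}\le e\nu .$$
This bounds all three variances. By Cauchy–Schwarz, the squared mean of $\widehat\mu-z\widehat\pi$ is at most $C\iint(W-z)^2\Omega_x\otimes\Omega_y$. ∎

**Lemma A.3 (Degree function).** *For some constant $C_1$,*
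$$\int_0^1\mathbb P\big(|\widehat g(u)-g(u)|>C_1/k\big)\,du\le C\nu .$$

*Proof.* Let $F_k(x)=\mathbb E\widehat F(x)=\int_{-1}^1\kappa(s)F(x-s)\,ds$. By Lemma A.1, $|F_k-F|\le C/k$. For $x\le g(0)-t$, we also have
$$F_k(x)\le L_1^{-1}\int_{t\le|s|\le1}|s|\kappa(s)\,ds\le Ck^{-1}(kt)^{-2}.$$
Choose $C_2$ so that this is at most $1/(2k)$ at $t=C_2/k$. We claim that, for $C_3$ large enough,
$$x\le g(\bar u)-C_3/k\quad\Longrightarrow\quad F_k(x)\le\bar u-1/(2k).$$
If $x\le g(0)-C_2/k$, this follows from $\bar u\ge1/k$. Otherwise $F(x)\le\bar u-(C_3-C_2)/(Lk)$, and it follows from the bound on $F_k-F$. The symmetric statement holds to the right of $g(\bar u)$.

With $\xi=\widehat F-F_k$, we deduce that $|\widehat g(u)-g(\bar u)|\le2C_3/k+Z(u)$, where
$$Z(u)=\operatorname{Leb}\big\{x\in[0,1]:|\xi(x)|\ge\max\big(|F_k(x)-\bar u|,\tfrac1{2k}\big)\big\}.$$
A given $x$ belongs to this set only if $|\xi(x)|\ge1/(2k)$. It then does so for a set of $u$ of measure at most $2|\xi(x)|+2/k\le12k\xi(x)^2$. Lemma A.2 gives $\int\mathbb EZ(u)\,du\le C\nu/k$. Conclude by Markov's inequality at level $1/k$ and the bound $|g(\bar u)-g(u)|\le L/k$. ∎

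**Lemma A.4 (Pilot).** *We have $\mathbb E\|\widehat W_0-W\|_4^4\le C\bar d^{\,-2}$.*

*Proof.* We may assume $\bar d\ge1$. Let $t_i=g(U_i)$ and $\hat t_i=D_i/(p\rho)$. Binomial moments give $\mathbb E(\hat t_i-t_i)^4\le C\bar d^{-2}$. Sorting is a contraction in $\ell^4$. Hence the vector $t$ arranged in the order of $\hat t$ is within $2\|\hat t-t\|_4$ of the sorted vector $t$.

The uniform order statistics satisfy $\mathbb E(U_{(a)}-u)^4\le Cp^{-2}$ when $|u-a/p|\le1/p$. Since $W$ and $g^{-1}$ are Lipschitz, the step function $W'$ of the sorted matrix $(W(U_i,U_j))$ satisfies $\mathbb E\|W'-W\|_4^4\le C\bar d^{-2}$. Averaging over squares contracts $L^4$ and moves $W$ by at most $2L\bar d^{-1/2}$.

The sorting does not use the edges between $V_1$ and $V_2$. On each square, the remaining error is therefore a conditionally independent centered sum $\sum\alpha_{ij}(A_{ij}/\rho-W(U_i,U_j))$. Here $\sum\alpha_{ij}=1$ and
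$$0\le\alpha_{ij}/\rho\le\lceil\bar d^{1/2}\rceil^2/(p^2\rho)\le C/\bar d .$$
Its fourth moment is at most $3(\sum\alpha_{ij}^2/\rho)^2+\sum\alpha_{ij}^4/\rho^3\le C\bar d^{-2}$. Truncation can only reduce the error. ∎

*Proof of the upper bound.* Fix $u,v$, and let $x,y\in[0,1]$ be within $C_1/k$ of $g(u),g(v)$ respectively. The support of $g(U)$ contains an interval of length $L_1/k$ whose points $t$ satisfy $|x-t|\le(C_1+L_1)/k$. On this interval,
$$\kappa(x-t)\ge ck\sin^4\big(k\arcsin((x-t)/2)\big).$$
The phase has speed between $k/2$ and $k$, so $\int\kappa_x(g)\ge c$. The same holds for $y$. Thus $\mathbb E\widehat\pi(x,y)\ge2c_1$ for a constant $c_1>0$, and Lemma A.2 gives $\mathbb P(\widehat\pi(x,y)<c_1)\le C\nu$.

Moreover, $|W(u',v')-W(u,v)|\le C(k^{-1}+|g(u')-x|+|g(v')-y|)$. By Lemma A.2 and (5),
$$\mathbb E\big(\widehat\mu(x,y)-W(u,v)\widehat\pi(x,y)\big)^2\le Ck^{-2}.$$

Let $\mathcal E_{uv}$ be the event that $\widehat g(u),\widehat g(v)$ are within $C_1/k$ of $g(u),g(v)$ and that $\widehat\pi(\widehat g(u),\widehat g(v))\ge c_1$. The function $\widehat g$ is independent of $(\widehat\mu,\widehat\pi)$, since they use disjoint nodes. Conditioning on it and using Lemma A.3, we find
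$$\mathbb E\big[(\widehat W_1-W)^2(u,v)\,\mathbf 1_{\mathcal E_{uv}}\big]\le Ck^{-2},\qquad\iint\mathbb P(\mathcal E_{uv}^c)\,du\,dv\le C\nu .$$
Where $|\widehat W_0-W|\le\tau$, the final error is at most $\min(|\widehat W_1-W|,2\tau)$. Elsewhere it is at most $2|\widehat W_0-W|$. Therefore
$$\mathbb E\|\widehat W^{\rm JDD}-W\|_2^2\le Ck^{-2}+C\nu\tau^2+4\tau^{-2}\,\mathbb E\|\widehat W_0-W\|_4^4\le Ck^{-2},$$
by Lemma A.4 and $\tau=k/\bar d$. ∎

### A.3 Proof of Theorem 3.2: lower bound

We pass to a more informative experiment, in which the degree information is independent across nodes. In this section, $k$ is an integer with $k\ge C_*K_*$ for a large constant $C_*$, and $\epsilon>0$ is a small constant. Le Cam's, Fano's and the Varshamov–Gilbert lemmas are used in their standard forms (Tsybakov, 2009, Chapter 2).

**An auxiliary experiment.** Fix $\theta\in(\beta,1/2)$ and let $\ell(x)=\frac12+\frac\beta\theta(x-\frac12)$. On $[0,1]$, this function is bounded away from $0$ and $1$. Let $f$ be a density on $[0,1]$ with quantile function $q$, and let $\Delta$ be symmetric with $|\Delta|\le1/2$.

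In each network, draw hidden variables $X_i$ independently from $f$. Given these, observe the independent variables
$$Y_{ij}\sim\operatorname{Bernoulli}(\rho\ell(X_i))\quad(i\ne j),\qquad B_{ij}\sim\operatorname{Bernoulli}\big(\rho(\tfrac12+\Delta(X_i,X_j))\big)\quad(i<j).$$
Independently for each pair, let $A_{ij}$ equal $Y_{ij}$, $Y_{ji}$ or $B_{ij}$ with probabilities $\theta,\theta,1-2\theta$. This produces a network from the graphon
$$\tfrac12+\beta\big(q(u)+q(v)-1\big)+(1-2\theta)\Delta(q(u),q(v)). \tag{9}$$
It therefore suffices to prove lower bounds for the observation $(Y,B)$. Write $Y_i=(Y_{ij})_{j\ne i}$.

**Lemma A.5 (Attenuation).** *There is $c_0\in(0,1)$ with the following property. If $|\chi|\le1$ and $\chi$ is orthogonal in $L^2[0,1]$ to all polynomials of degree at most $k$, then in network $m$,*
$$\sum_y\Big|\int_0^1\chi(x)\,\mathbb P(Y_i=y\mid X_i=x)\,dx\Big|\le\eta_m:=e\,\gamma_m(k)^{-c_0}\,\mathbf 1\{n_m>k\}.$$

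*Proof.* The left side equals $\int\chi Q$, where $Q(x)=\sum_y\pm\mathbb P(Y_i=y\mid X_i=x)$ has degree at most $n-1$. It is at most one, and it vanishes if $n\le k$. By (4), for $x\in[0,1]$ and complex $\zeta$,
$$|Q(x+\zeta)|\le\big(|\rho\ell(x+\zeta)|+|1-\rho\ell(x+\zeta)|\big)^{n-1}\le e^{Cd|\zeta|^2}.$$
Cauchy's estimate with radius $\sqrt{r/d}$ gives $\|Q^{(r)}\|_\infty\le(Crd)^{r/2}$.

For $1\le r\le k$, Jackson's theorem provides a polynomial of degree at most $k$ within uniform distance $C^r\|Q^{(r)}\|_\infty/(k)_r$ of $Q$, with $C$ absolute (Cheney, 1966, Chapter 4). Since $(k)_r\ge(k/e)^r$,
$$\int\chi Q\le(C_4rd/k^2)^{r/2}.$$
Let $C_5=\max(e^2C_4,2C_4^2,4)$. If $k\le C_5d$, take $r=\lfloor k^2/(C_5d)\rfloor$. This gives the bound $e^{-r}\le e\gamma(k)^{-1/C_5}$, which also holds when $r=0$. If $k>C_5d$, take $r=k$ to get $(d/2k)^{k/4}\le\gamma(k)^{-1/4}$. Thus $c_0=1/C_5$ works. ∎

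For $C_*\ge4/c_0$, (2) gives $\gamma_m(k)^{c_0/2}\ge\gamma_m(2K_*)$. By (3),
$$\sum_m\rho_m^{-1}\eta_m\,\gamma_m(k)^{c_0/2}\le e\,I(2K_*)\le1. \tag{10}$$

**An oscillating function.** Write $x=(1-\cos\vartheta)/2$ with $\vartheta\in[0,\pi]$, and put
$$\psi(x)=\sin^2\vartheta\,\sin(7k\vartheta). \tag{11}$$
Then $|\psi|\le1$ and $|\psi'|\le18k$. If $P$ has degree at most $3k$, then $P(x)\sin^3\vartheta$ is a sine polynomial of degree less than $7k$. Hence $\int_0^1\psi P=0$.

Let $x_1,\dots,x_k$ be the Chebyshev nodes, given by $\vartheta_a=(2a-1)\pi/(2k)$. Call $x_a$ central if $\vartheta_a\in[\pi/4,3\pi/4]$. There are at least $k/3$ central nodes. They are $1/k$-separated and satisfy $|\psi(x_a)|\ge1/2$.

**First bound: two hypotheses.** Assume in addition that $k^2\ge C_*d_{\max}\log(e+d_{\max})$. In (9), take $\Delta=0$ and either $f=1$ or $f=1+\epsilon\psi$. This gives $W_\circ$ and a second graphon $W'$, which belongs to $\mathcal W$ for small $\epsilon$. With $q$ the second quantile function,
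$$\|W'-W_\circ\|_2^2\ge2\beta^2\int_0^1(q(u)-u)^2du\ge\beta^2\epsilon^2\int_0^1\Big(\int_0^x\psi\Big)^2dx\ge c\epsilon^2k^{-2}.$$
The last step uses $|\psi|\ge1/4$ within distance $1/(72k)$ of each central node. Each of these intervals contributes at least $ck^{-3}$ to the integral.

We have $\gamma_m(k)\ge2^k$ if $d_m\le k$, and $\gamma_m(k)\ge e^{k^2/(2d_m)}$ otherwise. In both cases, $d_m\le\gamma_m(k)^{c_0/2}$ for large $C_*$. The rows $Y_i$ are independent, and $B$ carries no information. By Lemma A.5 and (10), the total variation distance between the hypotheses is at most $\frac\epsilon2\sum_mn_m\eta_m\le\epsilon/2$. Le Cam's lemma gives $\mathcal R\ge ck^{-2}$.

**Second bound: many hypotheses.** Assume instead that $k^6\ge\sum_md_m^2$, and take $f=1$. Let $h_1,\dots,h_k$ be the Hermite–Fejér basis polynomials at the Chebyshev nodes. They have degree at most $2k-1$, are nonnegative on $[0,1]$, sum to one, and satisfy $h_a(x_b)=\mathbf 1\{a=b\}$ (Cheney, 1966, Chapter 3). For a symmetric zero-one matrix $\omega$ indexed by the central nodes, set
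$$\Delta_\omega(x,y)=\frac\epsilon k\,\psi(x)\psi(y)\sum_{a,b}\omega_{ab}h_a(x)h_b(y).$$
Then $|\Delta_\omega|\le\epsilon/k$, and each section of $\Delta_\omega$ is orthogonal to polynomials of degree at most $k$. Bernstein's inequality bounds the $x$-derivative of the sum by $4k/\sin\vartheta$. So the partial derivatives of $\Delta_\omega$ are at most $22\epsilon$ in absolute value. The graphons $W_\omega$ in (9) have the degree function of $W_\circ$, and belong to $\mathcal W$ for small $\epsilon$.

If $\omega_{ab}\ne\omega'_{ab}$, then $|\Delta_\omega-\Delta_{\omega'}|\ge\epsilon/(8k)$ on a square of side $c/k$ centered at $(x_a,x_b)$. These squares are disjoint. The Varshamov–Gilbert lemma thus provides $e^{ck^2}$ graphons $W_\omega$ at pairwise squared distances at least $c\epsilon^2k^{-2}$, with $c$ independent of $\epsilon$.

**Lemma A.6 (Information in one network).** *Let $P_\omega$ be the law of $(Y,B)$, and $P_0$ its law when $\Delta=0$. For small $\epsilon$,*
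$$\operatorname{KL}(P_\omega\|P_0)\le C\epsilon^4d^2k^{-4}+8\epsilon^2k^2\eta/\rho .$$

*Proof.* The law of $Y$ is the same under both measures. Given $Y$, the $X_i$ are independent, and the law of $X_i$ depends only on $Y_i$. Let $X_i'$ be conditionally independent copies and $Z_i=(X_i,X_i')$. Write $\mathbb E_Y$ for expectation given $Y$, and put
$$H_{ij}=\lambda\,\Delta_\omega(X_i,X_j)\Delta_\omega(X_i',X_j'),\qquad\lambda=\frac{2\rho}{1-\rho/2}\le4\rho .$$
Then $|H_{ij}|\le h:=4\rho\epsilon^2/k^2$. By (3), $d\le k^2$, so $nh\le4\epsilon^2$.

Under $P_0$, the conditional likelihood ratio of $B$ has second moment $\mathbb E_Y\prod_{i<j}(1+H_{ij})$. By Jensen's inequality,
$$\operatorname{KL}(P_\omega\|P_0)\le\mathbb E\log\mathbb E_Y\exp\Big(\sum_{i<j}H_{ij}\Big). \tag{12}$$
Define
$$\Sigma=\sum_{i<j}\big(H_{ij}-\mathbb E_Y[H_{ij}\mid Z_i]-\mathbb E_Y[H_{ij}\mid Z_j]+\mathbb E_YH_{ij}\big),\qquad\Xi_i=\sum_{j\ne i}\big|\mathbb E_Y[H_{ij}\mid Z_i]\big| .$$
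Since $\mathbb E_YH_{ij}$ is $\lambda$ times a square, $\sum_{i<j}H_{ij}\le\Sigma+\sum_i\Xi_i$.

We bound $\Sigma$ by a martingale argument of the kind used by Lim et al. (2020). For martingale differences $\xi_j$ and $r\ge2$, one has $\|\sum_j\xi_j\|_r^2\le(r-1)\sum_j\|\xi_j\|_r^2$ (Rio, 2009). Apply this given $Y$ to the sum over $j$, and then, given also $Z_j$, to the sum over $i<j$. We get $\|\Sigma\|_r\le4rnh$. As $\mathbb E_Y\Sigma=0$,
$$\mathbb E_Ye^{2\Sigma}\le1+\sum_{r\ge2}(8enh)^r\le1+C(nh)^2 .$$

Given $Y$, the $\Xi_i$ are independent and lie in $[0,nh]\subset[0,1/2]$. Hence $\log\mathbb E_Ye^{2\sum_i\Xi_i}\le4\sum_i\mathbb E_Y\Xi_i$. With $a(x,Y_j)=\mathbb E[\Delta_\omega(x,X_j)\mid Y_j]$, we have
$$\mathbb E_Y[H_{ij}\mid Z_i]=\lambda\,a(X_i,Y_j)\,a(X_i',Y_j).$$
Now $|a|\le\epsilon/k$, and Lemma A.5 gives $\mathbb E|a(x,Y_j)|\le\epsilon\eta/k$ for every $x$. Since $X_i$ is independent of $Y_j$, it follows that $\mathbb E\Xi_i\le nh\eta$.

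The Cauchy–Schwarz inequality in (12) gives $\operatorname{KL}(P_\omega\|P_0)\le C(nh)^2+2n^2h\eta$. Finally, $nh=4\epsilon^2d/k^2$ and $n^2h=4\epsilon^2d^2/(\rho k^2)\le4\epsilon^2k^2/\rho$. ∎

Sum Lemma A.6 over the networks, using (10) and $k^6\ge\sum_md_m^2$. This bounds by $C\epsilon^2k^2$ the mutual information between the data and a uniformly chosen member of the packing. For small $\epsilon$ and large $C_*$, Fano's lemma gives $\mathcal R\ge ck^{-2}$.

Taking the smallest admissible $k$ in each of the two bounds proves $\mathcal R\ge c/(K_*^2+\Gamma)$. ∎

### A.4 Proof of Corollary 3.3

We show that $\Gamma\le C_\varepsilon K_*^2$. In case 1, (3) gives $\sum_md_m^2\le64K_*^6/\varepsilon$. In case 3, and in case 2 when case 1 fails,
$$\sum_{m:\,d_m\ge\varepsilon d_{\max}}\rho_m^{-1}\ge d_{\max}^{\,\varepsilon}.$$
We may assume $d_{\max}$ is large, since otherwise $\Gamma$ is bounded. Let $K=\lfloor\varepsilon\sqrt{d_{\max}\log d_{\max}}\rfloor$. Every network in the sum has $n_m>K$ and, by (2), $\gamma_m(K)\le d_{\max}^{\,\varepsilon}$. Thus $I(K)\ge1$ and $K_*\ge K$. ∎

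### A.5 Proof of Theorem 3.4

For a simple graph $H$ with $|H|$ edges, let $t(H,W)=\mathbb E\prod_{ij\in H}W(U_i,U_j)$. We start from the usual variance bound for subgraph counts, pooled over networks.

**Lemma A.7 (Subgraph densities).** *Let $H$ have $v$ vertices, and suppose that any $j$ of them span at most $\alpha j$ edges. If $\sum_{m:n_m\ge v}(n_m\rho_m^\alpha)^v\to\infty$, then $t(H,W)$ can be estimated consistently, uniformly over all graphons.*

*Proof.* In a network with $n_m\ge v$, divide the number of injective homomorphisms from $H$ by $(n_m)_v\rho_m^{|H|}$. This estimate is unbiased. Put $z_m=n_m\rho_m^\alpha$. Vertex-disjoint copies are independent, and pairs of copies sharing $j$ vertices contribute at most $C_Hz_m^{-j}$ to the variance. The variance is thus at most $C_H/\min(z_m,z_m^v)$.

Weights proportional to $\min(z_m,z_m^v)$ give a pooled variance of at most $C_H/\sum_m\min(z_m,z_m^v)$. If this denominator is at most $T$, with $T\ge1$, then every $z_m\le T$ and $\sum_mz_m^v\le T^v$. So the denominator diverges. ∎

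One may take $\alpha=(v-1)/v$ for trees, and $\alpha=(v-1)/2$ for any graph.

**Part (a).** We prove a cycle of implications.

*Condition (S) implies estimability of all graphons with strictly increasing degrees.* The numbers
$$t_{rs}(W)=\iint W(u,v)\,g(u)^rg(v)^s\,du\,dv$$
are densities of trees. By Lemma A.7 and a diagonal argument, there are deterministic sequences $J\to\infty$ and $\epsilon\to0$, and estimates $\hat t_{rs}$, such that $\max_{r,s\le J}|\hat t_{rs}-t_{rs}(W)|\le\epsilon$ with probability tending to one.

Consider the graphons with nondecreasing degree function that match these estimates within $2\epsilon$. Choose one, $\widehat W$, whose $L^2$ norm is within $\epsilon$ of the infimum. For measurability, select it from a fixed countable $L^2$-dense set of graphons with nondecreasing degrees, and return zero if none is feasible. On the event above,
$$\max_{r,s\le J}|t_{rs}(\widehat W)-t_{rs}(W)|\le3\epsilon,\qquad\|\widehat W\|_2\le\|W\|_2+\epsilon .$$

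Any sequence $W_n$ with these properties converges to $W$ in $L^2$. Indeed, the numbers $t_{r0}(W_n)$ are the moments of $g_n(U)$. So $g_n(U)$ converges in law to $g(U)$, and the quantile functions $g_n$ converge to $g$ almost everywhere. It follows that $\iint(W_n-W)\,g^r\otimes g^s\to0$ for all $r,s$.

As $g$ is strictly increasing, the distribution function $F$ of $g(U)$ is continuous and $F(g(u))=u$. By Weierstrass's theorem, the functions $g^r\otimes g^s$ span a dense subspace of $L^2([0,1]^2)$. Thus $W_n\to W$ weakly, and the norm bound makes the convergence strong. The loss is bounded, so the MISE tends to zero. In particular, $\mathcal W$ is estimable.

*Estimability of $\mathcal W$ implies $K_*\to\infty$.* If $K_*$ is bounded along a subsequence, so is $d_{\max}$, by (3). The two-hypothesis construction of Section A.3 then applies with one fixed $k$. It gives two fixed, distinct members of $\mathcal W$ whose data laws remain within total variation distance $1/2$. No estimator is consistent at both.

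*$K_*\to\infty$ implies (S).* If (S) fails, then $\sum_{n_m>r}n_md_m^r\le T$ along a subsequence, for some $r\geq1$ and $T\ge r$. Every $d_m$ is then at most $T$. For $K>r$,
$$I(K)\le\sum_{n_m>K}n_md_m^{K-1}K^{-K}\le T\,(T/K)^K .$$
This is below $1/e$ for a large fixed $K$, so $K_*$ is bounded along the subsequence.

**Part (b), sufficiency.** Assume (C). We first show that the minimax risk over all graphons, in the cut distance $\delta_\square$, tends to zero. Every subsequence has a further subsequence on which $d_{\max}$ either diverges or is bounded.

In the first case, use a network attaining $d_{\max}$. For $d\ge1$, the step function of $A/\rho$ has expected cut distance at most $C(d^{-1/2}+(\log n)^{-1/2})$ from $W$, with $C$ absolute (Klopp and Verzelen, 2019).

In the second case, Lemma A.7 applies to every $H$. By the inverse counting lemma (Lovász, 2012, Chapter 10), for each $\epsilon>0$ there are finitely many densities and a tolerance such that agreement within that tolerance forces cut distance at most $\epsilon$. Matching the estimated densities therefore gives uniform consistency.

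We thus have an estimator within cut distance $\epsilon$ of $W$ with probability tending to one, for a deterministic sequence $\epsilon\to0$. As in part (a), choose a graphon $\widehat W$ of nearly minimal $L^2$ norm within cut distance $2\epsilon$ of it. Then $\delta_\square(\widehat W,W)\le3\epsilon$ and $\|\widehat W\|_2\le\|W\|_2+\epsilon$ on that event. Suitable rearrangements of $\widehat W$ converge to $W$ in cut norm, hence weakly in $L^2$, and hence strongly by the norm bound. So the class of all graphons is estimable in $\delta_2$.

**Part (b), necessity.** If (C) fails, then for some $r\ge2$ and $T$, along a subsequence,
$$d_{\max}\le T,\qquad\sum_{n_m\ge r}n_m^r\rho_m^{r(r-1)/2}\le T .$$
Take $k=2r^2+1$ in (11), and let $q$ be the quantile function of the density $1+\psi/2$. Put
$$\phi_0(u)=2u-1,\qquad\phi_1(u)=2q(u)-1,\qquad W_a=\tfrac12+\epsilon\,\phi_a\otimes\phi_a\quad(a=0,1),$$
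with $0<\epsilon\le1/2$. Both graphons are Lipschitz. The variables $\phi_0(U)$ and $\phi_1(U)$ have different laws, mean zero, and the same first $k$ moments.

We have $\delta_2(W_0,W_1)>0$. Otherwise, the two products $\phi_a(U)\phi_a(U')$ would have the same law, and all moments of $\phi_0(U)$ and $\phi_1(U)$ would agree in absolute value. The odd moments of $\phi_0(U)$ vanish, so all moments would be equal, a contradiction.

Let $\mathcal L_a$ be the likelihood ratio of one network under $W_a$ with respect to the Erdős–Rényi law with parameter $\rho/2$. Its standard orthogonal expansion over edge sets $H$ is
$$\mathcal L_a=\sum_H\Big(\prod_i\int\phi_a^{\deg_Hi}\Big)\prod_{ij\in H}\frac{\epsilon\rho\,(A_{ij}-\rho/2)}{(\rho/2)(1-\rho/2)} .$$
Each edge factor has second moment at most $\lambda=4\epsilon^2\rho$.

The coefficients for $a=0,1$ can differ only if $H$ has no vertex of degree one and some vertex of degree greater than $k$. If such an $H$ covers $v$ vertices and has $v+j$ edges, then $v\ge k+2\ge2r$ and $j\ge(k-1)/2=r^2$. The number of edge sets with given $v$ and $j$ is at most
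$$\binom nv\binom{\binom v2}{v+j}\le(3n/v)^v(2v)^{v+j}.$$
Choose $\epsilon$ so that $6n\lambda\le24\epsilon^2T\le1/2$. Then
$$\|\mathcal L_0-\mathcal L_1\|_2^2\le4\sum_{v=2r}^n(6n\lambda)^v\sum_{j\ge r^2}(2v\lambda)^j\le C_r(n\lambda)^{2r}\lambda^{r^2}\,\mathbf 1\{n\ge r\}.$$
Taking square roots, the total variation distance for one network is at most $C_r\epsilon\,n^r\rho^{r(r-1)/2}\mathbf 1\{n\ge r\}$. For the whole collection it is at most $C_r\epsilon T$, which is below $1/2$ for a small fixed $\epsilon$. No estimator is consistent at both $W_0$ and $W_1$, so the class of Lipschitz graphons is not estimable. ∎
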